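# On the Optimality of Uniform Sampling for Non-Smooth Rotation-Invariant Models in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $n$ observations selected from a pool of size $N$, without looking at the responses, can predict better than a uniform sample. For least squares in a Gaussian linear model, the gain is known to be at most a constant factor when the dimension $p$ is large. We treat all learners and all rotation-invariant priors, assuming that the covariates are uniform on the sphere and that the response has a bounded density. The response may depend on the covariates in an arbitrary measurable way. Two classes of sampling methods are covered. The first is independent sampling with any score, when $\log^2(eN/n)\log(Np)=o(p)$. The second is any joint selection rule that reads $b$ bits of each coordinate, when $(b+\log Np)\log^3(Np)=o(\sqrt p)$. In these ranges, selection improves neither the exponent nor the constant of a power-law learning curve under logarithmic loss, at risks above $N^{-2}$. For finite response sets and bounded losses, a learner with $(1+o(1))n$ uniform observations matches the rotation-averaged risk of any such method, up to $o(1)$, on every target simultaneously. For independent sampling with bounded $N/n$, the condition $\log N=o(p)$ in the last result cannot be relaxed to $\log N=O(p)$.

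## 1 Introduction

Suppose one holds i.i.d. covariates $X_1,\ldots,X_N\in\mathbb R^p$ but can afford only $n$ responses. A sampling method chooses the $n$ observations from the covariates alone. Examples include leverage score sampling [Ma et al., 2015], the IBOSS algorithm [Wang et al., 2019] and methods from optimal design [Yang et al., 2026]. Their purpose is to improve on uniform sampling, which has proved to be a strong baseline in experiments [Guo et al., 2022].

For linear models, Pilanci and Wainwright [2016] showed that many random sketches have no faster rate than uniform sampling. Wang et al. [2023] went further and allowed every covariate-dependent sampling method. With standard normal covariates and unit noise, they proved that the mean squared error of least squares is at least of order

$$\frac{p^2}{n\{p+\log(N/n)\}}.$$

Hence the rate $p/n$ of uniform sampling cannot be improved when $\log(N/n)\ll p$. Their bound concerns one estimator in one model, and it leaves a constant factor open. It raises the question of whether high dimension and the absence of a preferred direction are already enough to make selection useless.

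Existing work does not settle this question. Metric entropy compares chosen and random samples for general classes, but only up to factors depending on the accuracy [Benedek and Itai, 1991, Kulkarni et al., 1993]. Diakonikolas et al. [2024] give pool-dependent lower bounds for halfspaces, allowing adaptive queries. Sorscher et al. [2022] and Kolossov et al. [2024] obtain precise high-dimensional results for perceptrons and generalized linear models. They find real gains when a surrogate model supplies a preferred direction.

We show that, on the sphere, rotation invariance is enough over a wide range of sample sizes. No linearity, continuity or bound on the number of parameters is assumed. The target may be a deep network, a rapidly oscillating function, or a polynomial over a finite field in the signs of rotated coordinates. For such targets, an arbitrarily small movement of the covariates can change the responses completely. It is therefore of no direct help that a selected design is geometrically close to a random one. We obtain the necessary regularity from symmetry and from the submodularity of information. To our knowledge, no comparison with constant one was available in this generality. Table 1 summarizes the results.

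**Table 1:** Conditions under which selection does not help. Here $\kappa=\log(eN/n)$ and $L=\log(Np)$.

| Result | Model and learner | Sampling methods | Condition | Possible gain |
|---|---|---|---|---|
| Wang et al. [2023] | Gaussian linear, least squares | all | $\kappa\ll p$ | constant factor |
| Theorems 1, 3 | Assumption 1, any learner | independent, any score | $\kappa^2L\ll p$ | vanishing |
| Theorems 2, 3 | Assumption 1, any learner | joint, $b$ bits | $(b+L)\kappa L^2\ll\sqrt p$ | vanishing |

Section 2 gives risk bounds for logarithmic loss. Section 3 explains the method and treats general losses. Section 4 shows that selection can help at exponential sample sizes, and Section 5 concludes. All proofs are in the Supplementary Material.

We use the following notation. Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^p$, where $p\ge3$. Let $2\le n\le N$. Mutual information and relative entropy are denoted by $I$ and $\mathrm{KL}$. Constants $C$ may change from line to line and depend only on the number $q$ below.

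**Assumption 1** *The pool and the test covariate are i.i.d. with law $\sigma$. The unknown parameter is $\theta=(\theta_0,U)$. Here $\theta_0$ has an arbitrary prior on a standard Borel space, and $U$ is an independent Haar element of $SO(p)$. The parameter is independent of the covariates and of the sampling method. Given $\theta$ and the covariates, the responses are independent. The response at $x$ has density*

$$f_\theta(y\mid x)=f_{\theta_0}(y\mid Ux)\le q$$

*with respect to a fixed probability measure $\lambda$, and $f$ is jointly measurable.*

The density bound holds whenever the response takes at most $q$ values, including noiseless classification. It also holds for regression with a bounded mean function and normal errors of fixed positive variance, by taking $\lambda$ to be a wider normal distribution.

## 2 Risk bounds for sampling methods

We consider two classes of methods and attach a number $\zeta$ to each.

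* **Independent sampling.** The $n$ selected covariates are i.i.d. with a density $w\le N/n$ with respect to $\sigma$. This describes score-based Poisson sampling, conditionally on the sample size. The density $w$ may be any measurable function. Put $\zeta=\kappa^2L/p$.
* **Joint selection with $b$ bits.** The selected set of $n$ distinct indices is any function of the truncated coordinates $\lfloor 2^bX_{i,j}\rfloor$ and of independent randomness. Put $\zeta=(b+L)\kappa L^2/\sqrt p$.

The second class contains every subset selection algorithm run on $b$-bit inputs, including exhaustive search. For this class, $\zeta\to0$ if $N$ is polynomial in $p$ and $b\le p^{0.49}$. The same holds if $\log N$ and $b$ are both at most $p^{1/9}$.

Let $\mathcal D_S$ be the selected observations, let $\mathcal D_k$ be $k$ uniform observations, and let $(X_0,y_0)$ be a test observation. Define

$$R_S=I(\theta;y_0\mid X_0,\mathcal D_S),\qquad R(k)=I(\theta;y_0\mid X_0,\mathcal D_k).$$

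These are the smallest expected excess logarithmic losses attainable by any learner from the respective data.

**Theorem 1** *Suppose Assumption 1 holds. For independent sampling and every integer $m\ge1$,*

$$R_S\ \ge\ R(n+2m)-C\zeta^{1/4}\,\frac nm\,R(m).$$

**Theorem 2** *Suppose Assumption 1 holds. For joint selection with $b$ bits and every integer $m\ge1$,*

$$R_S\ \ge\ R(n+2m)-C\zeta^{1/4}\,\frac nm\,\{R(m)+N^{-2}\}.$$

The error terms scale with the risk, so the bounds remain informative when the risk tends to zero.

**Corollary 1** *Consider a sequence of problems satisfying Assumption 1 with fixed $q$, and sampling methods from either class. Suppose $n\to\infty$, $\zeta\to0$ and $R(n)\ge N^{-2}$.*

*(i) If $R(n)=O(R(3n))$, then $R_S$ is at least a constant multiple of $R(n)$ for large $n$.*

*(ii) If $R(\lceil sn\rceil)/R(n)\to s^{-\beta}$ for some $\beta\ge0$ and all $s>0$, then $\liminf R_S/R(n)\ge1$.*

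Part (i) follows by taking $m=n$. Part (ii) follows by taking $m=\lceil\epsilon n\rceil$ and letting $\epsilon\downarrow0$ after the limit in $n$.

**Remark 1** *Consider regression with mean function in $[-1,1]$ and normal errors of variance $\sigma_\varepsilon^2$. For any data with logarithmic risk $R$, the Bayes squared error for the mean function lies between $2\sigma_\varepsilon^2R$ and $2(\sigma_\varepsilon^2+1)R$. The lower bound follows by predicting with a normal density. The upper bound follows from the entropy inequality, since the predictive law is sub-Gaussian with variance proxy $\sigma_\varepsilon^2+1$. Thus part (i) also holds for squared error.*

## 3 A learner via uniform sampling

### 3.1 Methodology

Let $V$ consist of finitely many additional uniform observations. We allow each of their responses to be passed through a fixed channel. For a design $x=(x_1,\ldots,x_n)$ with responses $y_1,\ldots,y_n$, put

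$$F(x)=I(\theta;y_1,\ldots,y_n\mid V),\qquad r=I(\theta;y_1\mid V),\qquad \bar r=r+N^{-2}.$$

By invariance, $r$ does not depend on $x_1$. All three theorems follow from the next result.

**Proposition 1** *Suppose Assumption 1 holds. Let $Q$ be the law of the covariates selected by a method from either class, listed in random order. Then*

$$\Big|\int F\,dQ-\int F\,d\sigma^n\Big|\le C\zeta^{1/4}n\bar r .$$

*For independent sampling, $\bar r$ may be replaced by $r$.*

The proof moves $Q$ to $\sigma^n$ by the heat flow. It rests on three observations.

First, moving one point is equivalent to rotating all the others in the opposite direction. The derivative of $F$ in one point can therefore be expressed through the interactions of that point with the others.

Second, these interactions are conditional mutual informations, so they are nonnegative. After a small random fraction of the points is deleted, their sum is bounded independently of $n$.

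Third, the points are nearly orthogonal. A rotation that moves one point barely moves most of the others. This supplies a negative power of $p$ at every scale of the flow, and the dissipation of entropy controls the sum over scales.

The second observation is a form of the pinning argument of Montanari [2008]. Symmetry and random erasure are also combined in the work of Kudekar et al. [2017] on codes. Integrating Fisher information along a heat flow follows Otto and Villani [2000]. The use of side channels to identify posterior distributions is related to Barbier and Panchenko [2022].

### 3.2 Results for general losses

Now let the response set be finite. A target $P$ is any measurable conditional distribution of $y$ given $x$. Write $P\circ U$ for the target $x\mapsto P(\cdot\mid Ux)$. Fix a finite set of actions and a loss $\ell(a,y)\in[0,1]$. Let $\mathrm{Risk}(A,P)$ be the expected test loss of a possibly randomized procedure $A$.

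**Theorem 3** *For every $\epsilon\in(0,1)$ and $q$, there is $c>0$ with the following property. Suppose the covariates have law $\sigma$ and the response takes at most $q$ values. Let $A$ be a sampling method from either class followed by any learner, with $n\ge1/c$ and $\zeta\le c$. Then there is a learner $A'$ using at most $(1+\epsilon)n$ uniform observations such that, for every target $P$,*

$$\mathrm{Risk}(A',P)\le\int \mathrm{Risk}(A,P\circ U)\,dU+\epsilon .$$

No prior appears in this statement, and one learner $A'$ serves all targets. In particular, consider any class of targets closed under rotations. Its minimax risk with $(1+\epsilon)n$ uniform observations exceeds the worst-case risk of $A$ by at most $\epsilon$.

## 4 An example with exponential sample size

For independent sampling with bounded $N/n$, Theorem 3 applies up to $\log N=c'p$, for a small constant $c'>0$ and large $p$. Some restriction of this order is necessary.

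**Proposition 2** *There is an integer $d$ such that the following holds for all large $p$, with $n=\lceil0.8\,d\,2^p\rceil$ and $N=2n$. For some model satisfying Assumption 1 with 16 response values, sampling $n$ points from a fixed hemisphere gives Bayes misclassification rate at most $0.88$. The Bayes misclassification rate with $\lfloor1.2n\rfloor$ uniform observations is at least $0.93$.*

## 5 Conclusion

The failure of selection found by Wang et al. [2023] for least squares extends to all learners in rotation-invariant models on the sphere, with no smoothness assumption. Within the stated ranges, a sampling method needs some information about the orientation of the target in order to help.

The results have limits. They concern methods that do not see responses, and the learner in Theorem 3 need not be computationally efficient. For joint selection, we have not removed the restriction on precision, and we do not claim that the range of $N$ is optimal.

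# Supplementary Material

## A Preliminaries

### A.1 Standard facts

Let $P_t$ be the heat semigroup generated by the Laplacian on $\mathbb S$. On $\mathbb S^n$, it acts in every coordinate. For $t>0$ it has a smooth positive symmetric kernel, and it commutes with rotations. Put

$$\alpha_t^2=\frac{p-2}{e^{2(p-2)t}-1}.$$

The sphere has Ricci curvature $p-2$. The reverse Poincaré and reverse logarithmic Sobolev inequalities [Bakry et al., 2014, Theorems 4.7.2 and 5.5.2] imply, for bounded measurable $g$,

$$\|\nabla P_tg\|^2\le\alpha_t^2P_t(g^2),\tag{1}$$

$$\|\nabla P_tg\|^2\le2\alpha_t^2(P_tg)^2\log(r/P_tg)\quad\text{if }0\le g\le r.\tag{2}$$

Let $w$ be a bounded probability density on $\mathbb S$ or $\mathbb S^n$, and let $w_t=P_tw$. The Fisher information $\mathcal I(w_t)=\int\|\nabla w_t\|^2/w_t$ is minus the derivative of the relative entropy. Hence

$$\int_0^\infty\mathcal I(w_t)\,dt\le\log\|w\|_\infty.\tag{3}$$

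For a unit vector $v$, we have $\sigma\{x:|\langle x,v\rangle|>s\}\le2e^{-ps^2/2}$. A 1-Lipschitz function on $\mathbb S$ is sub-Gaussian with variance proxy $1/(p-2)$. Suppose $g_1,\ldots,g_k$ are such functions, with $k\le n$ and means at most $a$. The entropy inequality $\int g\,d\nu\le\mathrm{KL}(\nu\|\sigma)+\log\int e^g\,d\sigma$ then gives

$$\int\max_jg_j\,d\nu\le a+C\sqrt{\{\log n+\mathrm{KL}(\nu\|\sigma)\}/p}.\tag{4}$$

We also use Gaussian concentration and the Sudakov–Fernique inequality. The latter says that a centered Gaussian process with smaller mean squared increments has a smaller expected supremum [Vershynin, 2018, Theorem 7.2.11].

### A.2 Random deletion

By conditional independence, each observation adds between $0$ and $r$ to the information. In particular $0\le F\le nr$, so Proposition 1 is trivial if $\zeta\ge1$ or $r=0$. Assume otherwise and put $\tau=\zeta^{1/4}$.

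Draw $u$ uniformly from $[1-\tau,1]$. Given $u$, let $T\subset[n]$ contain each index independently with probability $u$. Differentiating $\mathrm E\{g(T)\mid u\}$ in $u$ and integrating gives, for every set function $g$,

$$\mathrm E\sum_j\{g(T\cup j)-g(T\setminus j)\}=\frac{g([n])-\mathrm E\{g(T)\mid u=1-\tau\}}{\tau}.\tag{5}$$

For a fixed design $x$, define

$$\begin{aligned}
\bar F(x)&=\mathrm E_T\,I(\theta;y_T\mid V),\\
h_i(x)&=\mathrm E_T\big[1\{i\in T\}\,I(\theta;y_i\mid y_{T\setminus i},V)\big],\\
J_{ij}(x)&=\mathrm E_T\big[1\{i,j\in T\}\,I(y_i;y_j\mid y_{T\setminus\{i,j\}},V)\big],\qquad i\ne j.
\end{aligned}$$

These functions are invariant under simultaneous rotation of all the points.

**Lemma 1** *The function $\bar F-h_i$ does not depend on $x_i$, and $h_i+J_{ij}$ does not depend on $x_j$. Moreover, for every $x$,*

$$0\le F-\bar F\le\tau nr,\qquad0\le J_{ij}\le r,\qquad\sum_{j\ne i}J_{ij}\le r/\tau .$$

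*Proof.* The chain rule gives $\bar F-h_i=\mathrm E_TI(\theta;y_{T\setminus i}\mid V)$. For $i,j\notin B$, conditional independence gives

$$I(\theta;y_i\mid y_B,V)-I(\theta;y_i\mid y_B,y_j,V)=I(y_i;y_j\mid y_B,V).$$

This proves the second assertion and the bound $0\le J_{ij}\le r$. At most $\tau n$ points are deleted on average, which bounds $F-\bar F$. The last bound is (5) with $g(T)=-I(\theta;y_i\mid y_{T\setminus i},V)\in[-r,0]$. ∎

It therefore suffices to prove Proposition 1 for $\bar F$.

## B Proof of Proposition 1 for independent sampling

Let $w_t=P_tw$, $v=\nabla w_t$ and $\Phi(t)=\int\bar F\prod_iw_t(x_i)\,d\sigma^n$. Then $\Phi(0+)=\int\bar F\,dQ$ and $\Phi(\infty)=\int\bar F\,d\sigma^n$.

Fix $t>0$. Let $h(x)$ be the average of $h_1$ with $x_1=x$. Let $J(x,z)$ be the average of $J_{12}$ with $(x_1,x_2)=(x,z)$. In both cases the remaining points are i.i.d. with density $w_t$. The kernel $J$ is symmetric, and Lemma 1 gives

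$$0\le J\le r,\qquad(n-1)\int J(x,z)w_t(z)\,\sigma(dz)\le r/\tau.\tag{6}$$

By invariance and a change of variables,

$$h(Ux)=\int h_1(x,x_2,\ldots,x_n)\prod_{j\ge2}w_t(Ux_j)\,\sigma(dx_j).$$

The right side is smooth in $U$. Thus $h$ is smooth, although $h_1$ need not be continuous.

Take $U=e^{sA}$ with $A$ antisymmetric and differentiate at $s=0$. The function $h_1+J_{1j}$ is free of $x_j$, and $\int\langle v(z),Az\rangle\,\sigma(dz)=0$. Therefore

$$\langle\nabla h(x),Ax\rangle=-(n-1)\int J(x,z)\langle v(z),Az\rangle\,\sigma(dz).$$

Lemma 1 and integration by parts give $\Phi'(t)=-n\int\langle\nabla h,v\rangle\,d\sigma$. For each $x$, choose $A=v(x)x^\top-xv(x)^\top$, so that $Ax=v(x)$. We obtain

$$\Phi'(t)=n(n-1)\iint J(x,z)\big\{\langle x,z\rangle\langle v(x),v(z)\rangle-\langle x,v(z)\rangle\langle z,v(x)\rangle\big\}\,\sigma(dx)\sigma(dz).\tag{7}$$

Write $\hat v=v/\|v\|$, with $\hat v=0$ where $v=0$. The expression in braces is at most $a(x,z)\|v(x)\|\|v(z)\|$ in absolute value, where

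$$a(x,z)=|\langle x,z\rangle|+|\langle x,\hat v(z)\rangle\langle z,\hat v(x)\rangle|.$$

The function $a$ is symmetric. Apply the arithmetic–geometric mean inequality to $\|v(x)\|/w_t(x)$ and $\|v(z)\|/w_t(z)$. This gives

$$|\Phi'(t)|\le n\int\frac{\|v(x)\|^2}{w_t(x)}\Big\{(n-1)\int a(x,z)J(x,z)w_t(z)\,\sigma(dz)\Big\}\sigma(dx).$$

For fixed $x$, we have $a(x,z)\le|\langle z,x\rangle|+|\langle z,\hat v(x)\rangle|\le2$. Outside a set of $z$ of measure $4/(Np)$, this is at most $2\sqrt{2L/p}$. By (6) and $nw_t\le N$, the term in braces is at most

$$\frac{2r}{\tau}\sqrt{\frac{2L}p}+\frac{8r}{p}.$$

Integrating in $t$ and using (3) yields

$$|\Phi(0+)-\Phi(\infty)|\le Cnr\,\tau^{-1}\kappa\sqrt{L/p}=Cnr\,\zeta^{1/4}.\qquad∎$$

## C Proof of Proposition 1 for joint selection

The selected points are now dependent. We must control the derivative of an interaction in one point along the direction of another point. The next lemma does this.

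**Lemma 2** *Fix $t>0$, a set $B\subset[n]$, and indices $j\in B$ and $i\notin B$. Put $J^B(x)=I(y_i;y_j\mid y_{B\setminus j},V)$. For every $x_B$, there is a seminorm $\Gamma$ on $\mathbb R^p$, not depending on $x_i$, with*

$$\Gamma(v)\le\|v\|,\qquad\int\Gamma\,d\sigma\le C\sqrt{L/p},$$

*such that for every $x_i$ and every unit vector $v$,*

$$|\langle\nabla_jP_tJ^B(x),v\rangle|\le C\alpha_tL\bar r\,\{\Gamma(v)+p^{-1/2}\}.$$

*Proof.* Perturb the points independently by the heat kernel. Let $z'$ and $z$ be the perturbations of $x_i$ and $x_j$, and let $\mu$ be the law of $z$. Let $\omega$ consist of $V$, the perturbed points indexed by $B\setminus j$, and their responses. The law of $\omega$ depends on neither $x_i$ nor $x_j$. Let $\pi_\omega$ be the posterior of $\theta$.

Decompose $f_\theta(y\mid z)=\bar f_{z,y}+a_{z,y}(\theta)$, where $\bar f_{z,y}$ is the mean under $\pi_\omega$. Norms and inner products of functions of $\theta$ are taken in $L^2(\pi_\omega)$. With $\eta(s)=-s\log s$, the mutual information between the responses at $z'$ and $z$, given $\omega$, is

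$$\iint\big\{\eta(\bar f_{z',y'}\bar f_{z,y})-\eta(\bar f_{z',y'}\bar f_{z,y}+\langle a_{z',y'},a_{z,y}\rangle)\big\}\,\lambda(dy)\lambda(dy').\tag{8}$$

Below, $y$ and $y'$ are independent variables with law $\lambda$.

We have $(f-\bar f)^2\le4q(\sqrt f-\sqrt{\bar f})^2$. Squared Hellinger distance is at most relative entropy, and $\omega$ contains $V$. Hence, for every $z$,

$$\mathrm E_{\omega,y}\|a_{z,y}\|^2\le4qr.\tag{9}$$

For fixed $(\omega,y)$, define $K:L^2(\pi_\omega)\to L^2(\mu)$ by $(Ka)(z)=\langle a,a_{z,y}\rangle$. Let $k=k(\omega,y)$ be its Hilbert–Schmidt norm. By (9), $\mathrm Ek^2\le4qr$. By (1), the map $Mg=\alpha_t^{-1}\nabla P_tg(x_j)$ extends to a contraction from $L^2(\mu)$ to $\mathbb R^p$.

Put $\delta=(Np)^{-4}$, and let $\tilde\eta$ be $\eta$ with its argument clipped to $[\delta,q^2]$. This function is $\Lambda$-Lipschitz with $\Lambda=CL$. It differs from $\eta$ by at most $CL\delta$ on $[0,q^2]$. Let $s$ range over $\delta\mathbb Z\cap[0,q]$, and let $\rho$ range over the numbers $2^l\delta\in[\delta,2q]$. Define

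$$\psi_{s,a}(z)=\tilde\eta(s\bar f_{z,y})-\tilde\eta\big(s\bar f_{z,y}+(Ka)(z)\big),$$

$$\Gamma_{\omega,y}(v)=\max_{s,\rho}\ \sup_{\|a\|\le\rho}\frac{|\langle M\psi_{s,a},v\rangle|}{\Lambda\rho k},$$

with $0/0=0$. By separability, the suprema can be taken over countable sets. Since $\|\psi_{s,a}\|_{L^2(\mu)}\le\Lambda\rho k$, this is a seminorm bounded by $\|v\|$.

Let $\xi$ be standard normal in $\mathbb R^p$, and fix $(s,\rho)$. The process $a\mapsto\langle M\psi_{s,a},\xi\rangle$ vanishes at $a=0$. Its increments have standard deviation at most $\Lambda\|K(a-a')\|$. The linear Gaussian process with these increments has expected supremum at most $\Lambda\rho k$ on the ball of radius $\rho$. The Sudakov–Fernique inequality therefore gives

$$\mathrm E\sup_{\|a\|\le\rho}|\langle M\psi_{s,a},\xi\rangle|\le2\Lambda\rho k .$$

There are at most $e^{CL}$ pairs $(s,\rho)$. Gaussian concentration and a union bound give $\mathrm E_\xi\Gamma_{\omega,y}(\xi)^2\le CL$.

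Now set

$$\Gamma(v)^2=\mathrm E\{k^2\Gamma_{\omega,y}(v)^2\}/\mathrm Ek^2 .$$

This seminorm is bounded by $\|v\|$ and does not depend on $x_i$. By homogeneity, $\int\Gamma^2d\sigma\le CL/p$.

Given $(\omega,z',y')$, choose $s$ within $\delta$ of $\bar f_{z',y'}$, and choose the smallest $\rho\ge\|a_{z',y'}\|$. Then $\mathrm E\rho^2\le C\bar r$ by (9). The integrand in (8) differs from $\psi_{s,a_{z',y'}}(z)$ by at most $CL\delta$, uniformly in $z$. Applying $M$, averaging, and using the Cauchy–Schwarz inequality, we obtain

$$\alpha_t^{-1}|\langle\nabla_jP_tJ^B,v\rangle|\le\Lambda\,\mathrm E\{\rho k\,\Gamma_{\omega,y}(v)\}+CL\delta\le CL\bar r\,\Gamma(v)+CL\delta .$$

Since $\delta\le\bar r/\sqrt p$, the lemma follows. ∎

Summing over the possible selected sets shows that $Q$ has a density

$$w\le\binom Nn\le e^{n\kappa}$$

with respect to $\sigma^n$. Let $Q_t$ be the law with density $w_t=P_tw$, which satisfies the same bound.

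**Lemma 3** *For every $t>0$,*

$$\int\|\nabla P_t\bar F\|^2\,dQ_t\le\frac{Cn\,\alpha_t^2\,\bar r^2L^2}{\tau^2\sqrt p}.$$

*Proof.* Put

$$g_i=\nabla_iP_t\bar F,\qquad g_{ij}=\nabla_jP_tJ_{ij},\qquad c_{ij}=\langle g_{ij},x_i\rangle .$$

By Lemma 1, $\nabla_iP_th_i=g_i$ and $\nabla_jP_th_i=-g_{ij}$. Invariance gives $\sum_j\langle\nabla_jP_th_i,Ax_j\rangle=0$ for every antisymmetric $A$. Take $A=vx_i^\top-x_iv^\top$ with $v\perp x_i$. Then

$$\langle g_i,v\rangle=\sum_{j\ne i}\big\{\langle x_i,x_j\rangle\langle g_{ij},v\rangle-c_{ij}\langle x_j,v\rangle\big\}.\tag{10}$$

Let $G_i=\sum_{j\ne i}\|g_{ij}\|$ and $\chi=\max_{j\ne l}|\langle x_j,x_l\rangle|$. Expanding the square gives

$$\Big\|\sum_{j\ne i}c_{ij}x_j\Big\|^2\le G_i\max_j|c_{ij}|+\chi G_i^2 .$$

Since $g_i\perp x_i$, equation (10) implies

$$\|g_i\|^2\le4\chi G_i^2+2G_i\max_j|c_{ij}|.\tag{11}$$

We bound the three quantities on the right.

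First, for $0\le s\le r$ we have $s\sqrt{\log(r/s)}\le(s+r/n)\sqrt{\log(en)}$. Together with (2) and Lemma 1, this gives the pointwise bound

$$G_i\le C\alpha_tr\sqrt L/\tau.\tag{12}$$

Second, a sample from $Q_t$ can be generated by selecting the indices and then perturbing the whole pool. The perturbed pool is again i.i.d. uniform. A union bound over its pairs gives

$$\int\chi\,dQ_t\le C\sqrt{L/p}.\tag{13}$$

Third, apply Lemma 2 with $B=T\setminus i$, and write $\Gamma_{B,j}$ for its seminorm. Then

$$\max_j|c_{ij}|\le C\alpha_tL\bar r\,\Big\{\mathrm E_T\max_{j\in T\setminus i}\Gamma_{T\setminus i,j}(x_i)+p^{-1/2}\Big\},$$

where an empty maximum is zero. Conditionally on $x_{T\setminus i}$, these seminorms are fixed. Thus (4) applies to the conditional law $\nu_{i,T}$ of $x_i$ under $Q_t$.

Use (5) with $g(T)$ equal to the relative entropy of the $T$-marginal of $Q_t$ with respect to $\sigma^{T}$. The chain rule gives

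$$\sum_i\mathrm E\,\mathrm{KL}(\nu_{i,T}\|\sigma)\le n\kappa/\tau .$$

By Jensen's inequality and $\kappa\le L$,

$$\frac1n\sum_i\int\max_j|c_{ij}|\,dQ_t\le C\alpha_tL\bar r\sqrt{L/(\tau p)}.\tag{14}$$

Substituting (12)–(14) into (11) proves the lemma. ∎

*Completion of the proof.* Put $\Psi(t)=\int\bar F\,dQ_{2t}$. Symmetry of the semigroup gives

$$\Psi'(t)=-2\int\langle\nabla P_t\bar F,\nabla w_t\rangle\,d\sigma^n .$$

Set $s=2^{-b}(Np)^{-3}$ and $t_0=s^2(Np)^{-2}$. Then

$$\int_{t_0}^\infty\alpha_t^2\,dt=-\tfrac12\log\big(1-e^{-2(p-2)t_0}\big)\le C(b+L).$$

Lemma 3, inequality (3) and the Cauchy–Schwarz inequality yield

$$\Big|\Psi(t_0)-\int\bar F\,d\sigma^n\Big|\le\frac{Cn\bar r}{\tau}\Big\{\frac{(b+L)\kappa L^2}{\sqrt p}\Big\}^{1/2}=Cn\bar r\,\zeta^{1/4}.$$

It remains to compare $Q$ with $Q_{2t_0}$. This is the only step that uses finite precision.

Let $\tilde X$ be the pool perturbed for time $2t_0$. Run the selection rule $S$ on both pools with the same randomness, including the ordering. Then $X_{S(X)}$ has law $Q$. By reversibility, $X_{S(\tilde X)}$ has law $Q_{2t_0}$. The two samples agree unless a truncated coordinate changes.

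Each coordinate has density at most $\sqrt p$. It therefore lies within $s$ of $2^{-b}\mathbb Z$ with probability at most $2^{b+3}s\sqrt p$. Also,

$$\mathrm E\|X_i-\tilde X_i\|^2=2\big(1-e^{-2(p-1)t_0}\big)\le4pt_0 .$$

The probability of any change is thus at most

$$Np\,2^{b+3}s\sqrt p+4Npt_0/s^2\le12/(Np).$$

Since $0\le\bar F\le nr$ and $\zeta\ge p^{-1/2}$, this contributes at most $Cnr\zeta^{1/4}$. ∎

## D Proofs of the theorems

Let $V$ and $W$ be two sets of additional observations as in Section 3.1, independent given $\theta$. The chain rule gives

$$I(\theta;W\mid\mathcal D_S,V)=I(\theta;W\mid V)+I(\theta;\mathcal D_S\mid V,W)-I(\theta;\mathcal D_S\mid V).$$

The same identity holds with an independent uniform sample $\mathcal D_n$ in place of $\mathcal D_S$. The selected covariates are independent of $(\theta,V,W)$, so Proposition 1 applies to the last two terms. Adding $W$ to $V$ can only decrease $r$. Hence

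$$\big|I(\theta;W\mid\mathcal D_S,V)-I(\theta;W\mid\mathcal D_n,V)\big|\le C\zeta^{1/4}n\bar r,\tag{15}$$

with $r$ in place of $\bar r$ for independent sampling.

### D.1 Proof of Theorems 1 and 2

Let $V$ and $W$ each consist of $m$ uniform observations, so that $r=R(m)$. Additional data can only reduce the information in a new response. Therefore

$$I(\theta;W\mid\mathcal D_S,V)\le mR_S,\qquad I(\theta;W\mid\mathcal D_n,V)\ge mR(n+2m).$$

Both theorems follow from (15). ∎

### D.2 Proof of Theorem 3

*Step 1: comparison of predictive distributions.* Fix a prior as in Assumption 1. Let $\mathcal Y$ be the response set, and put $m=\lfloor\epsilon n\rfloor$ and $l=\lceil c^{1/8}n\rceil$.

For $u\in[0,1]^{\mathcal Y}$ and a probability vector $\pi$ on $\mathcal Y$, let $\phi_u(\pi)$ be the binary entropy of $\langle u,\pi\rangle$. Consider the posterior predictive distribution at a uniform test point, given $\mathcal D_S$ and $k$ additional uniform observations. Let $a_S(k)$ be the expectation of $\phi_u$ at this distribution. Define $a(k)$ in the same way with $\mathcal D_n$ in place of $\mathcal D_S$.

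Take $V$ to be the $k$ additional observations. Let $W$ consist of $l$ uniform observations in which each response $y$ is replaced by a Bernoulli variable with mean $u_y$. Consider the joint entropy of these bits given their covariates, $\mathcal D_S$ and $V$. By the chain rule and data processing, it lies between $l\,a_S(k+l)$ and $l\,a_S(k)$. The corresponding statement holds for $\mathcal D_n$.

The entropy of the bits given $\theta$ and their covariates is the same in both cases. Since $r\le\log q$, inequality (15) gives

$$a_S(k+l)\le a(k)+Cc^{1/8},\qquad a(k+l)\le a_S(k)+Cc^{1/8}.$$

Now draw $k$ uniformly from $\{0,\ldots,m-1\}$. Let $\Pi_S$ and $\Pi$ be the resulting laws of the two predictive distributions. Both $a$ and $a_S$ take values in $[0,\log2]$, so averaging gives

$$\sup_u\Big|\int\phi_u\,d(\Pi_S-\Pi)\Big|\le Cc^{1/8}+l/m.\tag{16}$$

For fixed $\epsilon$, the right side tends to zero with $c$, uniformly over $n\ge1/c$.

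*Step 2: general losses.* The integrals of the functions $\phi_u$ determine a probability measure on the simplex. To see this, take $u=\frac12\mathbf 1+sv$ and expand in $s$. Every even Taylor coefficient of binary entropy at $1/2$ is nonzero, so we recover all the integrals of $\langle v,\pi\rangle^{2j}$. These functions span the homogeneous polynomials of even degree. Since the coordinates of $\pi$ sum to one, they span all polynomials on the simplex.

Probability measures on the simplex form a compact set in the Wasserstein distance $W_1$. It follows from (16) that the $W_1$ distance between $\Pi_S$ and $\Pi$, for the $\ell_1$ metric, is at most $\epsilon$ when $c=c(\epsilon,q)$ is small enough.

The function $\pi\mapsto\min_a\sum_y\pi_y\ell(a,y)$ is 1-Lipschitz, and additional data cannot increase a Bayes risk. Hence, for every prior in Assumption 1,

$$\text{Bayes risk from }\mathcal D_{n+m}\ \le\ \text{Bayes risk from }\mathcal D_S+\epsilon.\tag{17}$$

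*Step 3: one learner for all targets.* Take finitely many targets $P_j$ and probability weights $\gamma_j$. Apply (17) to the prior that draws $P_j$ with probability $\gamma_j$ and rotates it uniformly. Precede the Bayes learner for $\mathcal D_{n+m}$ by a common random rotation of the training and test covariates. The resulting learner $A'$ satisfies

$$\sum_j\gamma_j\Big\{\mathrm{Risk}(A',P_j)-\int\mathrm{Risk}(A,P_j\circ U)\,dU\Big\}\le\epsilon .$$

A randomized learner is a finite collection of functions in $L^\infty(\sigma^{n+m+1})$, indexed by the responses and the action. These learners form a convex weak-* compact set. On this set, each risk is affine and continuous. The minimax theorem therefore gives one learner that satisfies the required inequality for all the finitely many $P_j$. The finite intersection property gives one that satisfies it for every target. ∎

## E Proof of Proposition 2

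Let $o(x)$ be the orthant containing $x$. Divide the range of $|x_1|$ into $16^d$ intervals of equal probability, and label them by the vectors in $\mathbb F_{16}^d$. Let $\varphi(x)$ be the label of the interval containing $|x_1|$. Under $\sigma$, this vector is uniform and independent of $o(x)$.

Draw independent uniform vectors $\beta_o\in\mathbb F_{16}^d$, one for each orthant, and put

$$y=\langle\beta_{o(Ux)},\varphi(Ux)\rangle\in\mathbb F_{16}.$$

Below, terms written $o(1)$ vanish when first $p\to\infty$ and then $d\to\infty$.

*Uniform sampling.* Reveal $U$ to the learner. The number of observations in the orthant of the test point is binomial with mean $0.96d+o(1)$. It is below $0.98d$ with probability $1-o(1)$. The test vector $\varphi$ then lies outside the span of the observed vectors with probability $1-o(1)$. In that case the test response is conditionally uniform. The Bayes error is therefore at least $15/16-o(1)$.

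*Hemisphere sampling with $U$ known.* After rotation, the hemisphere has a uniform normal vector. Let $\rho$ be twice the fraction of a fixed orthant that it covers. Then $\rho-1\in[-1,1]$ has a symmetric law. For independent uniform points $x,x'$ in that orthant,

$$\mathrm E(\rho-1)^2=\frac2\pi\,\mathrm E\arcsin\langle x,x'\rangle\ge\frac2\pi\,p\,(\mathrm E|x_1|)^2\ge\frac4{\pi^2}.$$

It follows that $\Pr(\rho\ge3/2)\ge0.1$. Orthants with $\rho\ge3/2$ thus carry expected mass at least $0.15$ under the sampling law.

Use $\lceil0.99n\rceil$ observations for training. Each such orthant receives at least $1.15d$ of them with probability $1-o(1)$. Within it, the law of $\varphi$ is at most $4/3$ times the uniform law. The observed vectors therefore fail to span $\mathbb F_{16}^d$ with probability at most

$$16^d\,12^{-1.15d}=o(1).$$

Solve for $\beta_o$ where the solution exists and is unique, and guess uniformly elsewhere. The error under the hemisphere law is at most $\frac{15}{16}(0.85)+o(1)$.

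*Unknown $U$.* Take a net of $SO(p)$ with operator-norm mesh $p^{-3}$ and logarithmic size $O(p^2\log p)$. Run the preceding learner for every element of the net.

For an element within $p^{-3}$ of $U$, the coordinate density bound shows that $(o,\varphi)$ changes on a set of measure $O(16^dp^{-3/2})$. Each orthant contains $O(d)$ observations on average. Hence only an $o(1)$ expected fraction of orthants is affected by an incorrectly encoded training point, and this candidate has the same error up to $o(1)$.

Choose among the candidates using the remaining observations. Since $n\gg p^2\log p$, Hoeffding's inequality shows that this costs $o(1)$. Finally, guess uniformly outside the hemisphere. The error under $\sigma$ is at most $\frac{15}{16}(0.925)+o(1)$.

For a sufficiently large fixed $d$ and all large $p$, this is below $0.88$, while the error under uniform sampling is above $0.93$. ∎
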